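# Global Convergence of Smoothed EM with Applications to Learning from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A density can be learned from corrupted samples by repeatedly reversing the corruption under the current estimate. This is the Expectation–Maximization (EM) algorithm. Silverman et al. (1990) stabilized it by blurring each iterate, and observed that the resulting scheme, EMS, converges to a limit independent of its initialization. Blurring destroys the monotonicity of the likelihood, and the available proofs require a large bandwidth or a different, nonlinear, smoother. We establish the observed behavior for deconvolution on the torus, in every dimension. For any identifiable additive corruption, any smooth positive target and any sufficiently small Gaussian bandwidth, EMS has a unique fixed point and converges to it geometrically from every initialization. This covers Gaussian noise, random masking and periodic tomography, and needs no condition number or source condition. We also prove that errors in the EM steps do not accumulate and that, for regular noise, global convergence persists with finitely many samples.

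## 1 Introduction

*Expectation–Maximization–Smoothing* (EMS) estimates a density that is observed only through a known noisy channel. It was introduced for stereology and emission tomography (Silverman et al., 1990), and is also used in locally private estimation (Li et al., 2020) and deblurring (Crucinio et al., 2023). An iteration has two stages. The observations are first sent back through the channel by Bayes' rule, with the current estimate as prior. The result is then blurred.

The first stage is also how diffusion models are trained on corrupted data by Rozet et al. (2024), Bai et al. (2024) and Hosseintabar et al. (2025). If a reverse Brownian diffusion that samples the posterior is stopped slightly early, its output is blurred by a Gaussian kernel, and the training loop becomes EMS.

Whether EMS converges has been a question since its introduction. Fixed points exist, both on grids (Latham and Anderssen, 1992) and in the continuum (Crucinio et al., 2023). Nychka (1990) related them to penalized likelihood for particular smoothers. Fan et al. (2011) obtained global convergence on a grid when the bandwidth is large, whereas consistency requires it to be small. Eggermont and LaRiccia (1995) and Eggermont (1999) restored an objective function by smoothing the logarithm of the density, which changes the algorithm. The survey of Clason et al. (2019, Section 4.3.1) notes that experiments strongly suggest a unique limit for EMS and that no proof is available. We answer the question for additive channels.

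**Global convergence in every dimension.** At small bandwidths, EMS has a unique fixed point, which attracts every initialization geometrically (Theorem 1). The noise may be singular and the problem arbitrarily ill-posed. In comparison, the geometric rate of Hosseintabar et al. (2025) for unsmoothed EM assumes that the divergence between clean laws is at most a constant times the divergence between corrupted laws. This fails for Gaussian noise. Modi et al. (2026) use a similar condition number over a restricted model class. Without such a condition, the $O(1/n)$ bound of Aubin-Frankowski et al. (2022) controls only the corrupted law.

**A Lyapunov function for EMS.** Blurring commutes with an additive channel, so the data processing inequality applies to the blur in the observation space as well. We combine this fact with the two classical EM inequalities (Csiszár and Tusnády, 1984; Mülthei and Schorr, 1987) and with a corrector term, in the spirit of hypocoercivity (Villani, 2009).

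**Learned posteriors and finite samples.** Total variation errors in the EM steps have an effect that is bounded uniformly in time (Corollary 4). For regular noise, EMS on a sample of polynomial size also converges globally to a unique fixed point (Theorem 5).

**Notation.** The torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability $dx$. The heat semigroup $P_t=e^{t\Delta}$ is the Gaussian blur of variance $2t$. We write $\mathcal P$ for the positive continuous probability densities and $\mathcal P_\tau$ for the set of $P_\tau\mu$ with $\mu$ a probability measure. The Jeffreys divergence is $\mathrm J(p,q)=\mathrm{KL}(p|q)+\mathrm{KL}(q|p)$. Complete proofs are in the appendix.

## 2 Corruption, Bayesian Reversal and Smoothing

### 2.1 Additive Channels

Let $X\sim p_\star$. Independently, draw a label $\theta\sim m$ in a measurable space $\Theta$, and then a noise $\xi\sim\kappa_\theta$ on $\mathbb T$. We observe $Y=(\theta,X+\xi)$. Equip $\Theta\times\mathbb T$ with the probability $dy=m(d\theta)\,dz$ and define

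$$Kf(\theta,z)=\int f(z-\xi)\,\kappa_\theta(d\xi),\qquad K^*\omega(x)=\iint\omega(\theta,x+\xi)\,\kappa_\theta(d\xi)\,m(d\theta).$$

The density of $Y$ is $g=Kp_\star$. The Markov operators $K$ and $K^*$ are adjoint. They commute with derivatives and with $P_t$, which act on the variable $z$ in the observation space. By Parseval's identity,

$$\|Kf\|_2^2=\sum_{k\in\mathbb Z^d}a_k^2|\hat f(k)|^2,\qquad a_k^2=\int|\hat\kappa_\theta(k)|^2\,m(d\theta).$$

**A1.** $a_k>0$ for every $k\in\mathbb Z^d$.

**A2.** $p_\star$ is positive and belongs to the Sobolev space $H^\beta$ for an integer $\beta>d/2+4$.

**A1** says exactly that $K$ is injective, so it is necessary for identifying $p_\star$. It puts no restriction on the decay of $a_k$.

### 2.2 Exact and Inexact EMS

For $p\in\mathcal P$ and $\tau>0$, set

$$\mathrm{EM}(p)=p\,K^*(g/Kp),\qquad F(p)=P_\tau\,\mathrm{EM}(p).$$

Thus $\mathrm{EM}(p)$ is the law obtained by reversing the channel under the prior $p$ and starting the reversed channel from $g$. EMS is the recursion $p_{n+1}=F(p_n)$.

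We call $(p_n)_{n\ge0}$ a *$\delta$-trajectory* if $p_0\in\mathcal P$ and, for every $n$,

$$p_{n+1}\in\mathcal P_\tau,\qquad p_{n+1}\ge(1-\delta)F(p_n).$$

Since all densities have mass one, the $0$-trajectories are the exact EMS sequences.

## 3 Convergence of Smoothed EM

### 3.1 Uniqueness and Geometric Convergence

**Theorem 1.** *Assume **A1** and **A2**. There are $\tau_0,c,C>0$ such that the following hold for every $\tau\in(0,\tau_0]$.*

*(a) $F$ has exactly one fixed point $\bar p$ in $\mathcal P$. It satisfies $\|\bar p\|_{H^\beta}\le C$ and $\|K\bar p-g\|_2\le C\tau^{1/2}$.*

*(b) Let $(p_n)$ be a $\delta$-trajectory with $0\le\delta\le c\tau^2$. Put $D_0=\int\log(1/p_0)\,dx$ and*
$$n_0=C\tau^{-1}\{\log(1/\tau)+\min(D_0,1/\tau)\}.$$
*Then, for all $n\ge n_0$,*
$$\mathrm J(p_n,\bar p)\le 2e^{-c\tau(n-n_0)}+C\delta/\tau^2 .$$

From the uniform density, exact EMS therefore reaches accuracy $\varepsilon$ in $O(\tau^{-1}\log(1/(\tau\varepsilon)))$ steps. Splitting frequencies at $R\ge1$ in (a) gives

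$$\|\bar p-p_\star\|_2\le CR^{-\beta}+C\tau^{1/2}\big/\min_{|k|\le R}a_k. \tag{1}$$

In particular, $\bar p\to p_\star$ as $\tau\to0$.

*Sketch of proof.* We construct one fixed point whose derivatives are bounded independently of $\tau$, and compare every trajectory with it. EM and the blur contract entropies with different weights, and passing from one weight to the other costs $O(\tau)$ per step. At high frequencies the blur absorbs this cost. At low frequencies EM does, by **A1**. The main difficulty is that the entropy contracted by EM dissipates too slowly on narrow spikes in high dimension. We control spikes with the entropy in the other direction, whose increase during an EM step is paid for by the gain in likelihood. Appendix E has the full argument. ∎

### 3.2 A Regular Fixed Point and a Lyapunov Function

**Proposition 2.** *Assume **A1** and **A2**. For small $\tau$, $F$ has a fixed point $\bar p\ge\frac12\min p_\star$ satisfying the bounds in Theorem 1(a). Moreover,*
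$$\bar q:=\mathrm{EM}(\bar p)=(1+\tau w)\,\bar p\qquad\text{with}\qquad\|w\|_{C^2}\le C.$$

Fix this $\bar p$. Let $\mathbb E$ denote expectation under the law in which $Y\sim g$ and $X$ given $Y$ follows the posterior for the prior $\bar p$. Under this law, $X\sim\bar q$. We use three nonnegative convex functions:

$$\psi(t)=t-1-\log t,\qquad \eta(t)=t\log t-t+1,\qquad \sigma(t)=\begin{cases}(t-1)^2,&t\le1,\\ t\log^2t,&t\ge1.\end{cases}$$

For $p\in\mathcal P$, let $u=p/\bar p$, a function of $X$, and $U=Kp/K\bar p$, a function of $Y$. Set

$$B(p)=\mathbb E\psi(U),\quad D(p)=\mathbb E\psi(u),\quad H(p)=\mathbb E\eta(u),\quad S(p)=\mathbb E\sigma(u),$$

$$\Phi(p)=\tau^{-1}B(p)+\mathbb E[(\Lambda+w)\psi(u)]+H(p)+\Lambda\tau S(p).$$

**Proposition 3.** *Assume **A1** and **A2**. There are $\Lambda,c>0$ such that, for small $\tau$ and all $p\in\mathcal P_\tau$,*
$$\mathrm J(p,\bar p)\le2\Phi(p),\qquad \Phi(F(p))\le\Phi(p)-c\tau\min\{1,\Phi(p)\}.$$

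### 3.3 Learned Posteriors and Empirical Data

Suppose that at step $n$ a learned posterior sampler, applied to $Y\sim g$, produces a law $\hat q_n$ with $\|\hat q_n-\mathrm{EM}(p_n)\|_{\mathrm{TV}}\le\varepsilon$. Then $\|P_\tau\hat q_n-F(p_n)\|_\infty\le\delta:=C_d\tau^{-d/2}\varepsilon$. Adding a small uniform component,

$$p_{n+1}=(1-\delta)P_\tau\hat q_n+\delta,$$

gives a $\delta$-trajectory. Theorem 1 therefore has the following consequence.

**Corollary 4.** *Assume **A1** and **A2**, $\tau\le\tau_0$ and $\varepsilon\le c\tau^{2+d/2}$. Then, for all $n\ge n_0$,*
$$\mathrm J(p_n,\bar p)\le2e^{-c\tau(n-n_0)}+C\tau^{-2-d/2}\varepsilon .$$

Here $\varepsilon$ involves only the observed law and the current estimate. The convergence bounds of Hosseintabar et al. (2025) and Modi et al. (2026) require errors measured under the unknown clean law.

For empirical data we add a regularity condition on the noise.

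**A3.** For some $A\ge1$, every $\kappa_\theta$ has an $A$-Lipschitz density with values in $[1/A,A]$.

Write $k(x,y)=\kappa_\theta(z-x)$ for $y=(\theta,z)$. Given independent $Y_1,\dots,Y_N\sim g$, the empirical EMS map is

$$F_N(p)=P_\tau\Big(p\cdot\frac1N\sum_{i=1}^N\frac{k(\cdot,Y_i)}{Kp(Y_i)}\Big).$$

**Theorem 5.** *Assume **A1**–**A3**. Let $\tau$ be small and $N\ge\tau^{-(d+4)(d+8)}$. With probability at least $1-e^{-\sqrt N}$, the map $F_N$ has exactly one fixed point $\hat p$ in $\mathcal P$, it satisfies $\|\hat p-\bar p\|_2\le\tau$, and*
$$\|F_N^n(p_0)-\hat p\|_1\le e^{-c\tau(n-n_0)}$$
*for all $p_0\in\mathcal P$ and $n\ge n_0$. Here $n_0$ is as in Theorem 1, with a larger constant.*

## 4 Examples

**Gaussian noise.** Noise of covariance $2T\,\mathrm{Id}$ has $a_k=e^{-T|k|^2}$ and satisfies **A1** and **A3**. Take $\tau=N^{-1/((d+4)(d+8))}$ and $R^2=\log(1/\tau)/(4T)$ in (1). With high probability,
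$$\|\hat p-p_\star\|_2\le C(\log N)^{-\beta/2}.$$
This is the order known to be optimal for Gaussian deconvolution on the line (Carroll and Hall, 1988). EMS attains it when run to convergence, with no stopping rule.

**Random masking.** Hiding a coordinate is equivalent to adding uniform noise to it. If coordinates are hidden independently with probability less than one, **A1** holds. If the visible coordinates also receive Gaussian noise, both **A1** and **A3** hold.

**Periodic tomography.** For a primitive vector $\theta\in\mathbb Z^d$, observing $\langle\theta,X\rangle$ modulo $2\pi$ is equivalent to adding noise uniform on the subgroup $\{\xi:\langle\theta,\xi\rangle=0\}$. Then $\hat\kappa_\theta$ is the indicator of $\mathbb Z\theta$, so **A1** holds when every direction has positive probability.

## 5 Discussion

For additive corruptions of a smooth positive density, identifiability is enough to make EMS globally convergent at small bandwidths. The results have limits. We work on the torus with a well-specified model, and the proofs rely on the commutation of the channel with the blur. The threshold $\tau_0$ and the constants may deteriorate quickly with the dimension, and the sample size exponent in Theorem 5 is not optimized. We do not treat targets on $\mathbb R^d$ or targets supported on a submanifold.

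## A Organization of the appendix

Appendix B fixes conventions and collects standard inequalities. Appendix C constructs the regular fixed point. Appendix D treats the EM step and the smoothing step separately, then combines them into Proposition 3. Theorems 1 and 5 are proved in Appendices E and F.

## B Notation and standard inequalities

Constants $c,C>0$ may change from line to line. They depend only on $d$, $\beta$, the channel, $\|p_\star\|_{H^\beta}$ and $\min p_\star$, and any further dependence is shown by a subscript. The same holds for the threshold implicit in "small $\tau$". On the observation space, $H^j$ means $L^2(m;H^j(\mathbb T))$. Both $K$ and $K^*$ are contractions in $H^j$.

The heat kernel bounds give

$$e^{-C/\tau}\le p\le C\tau^{-d/2}\qquad(p\in\mathcal P_\tau). \tag{2}$$

For $t>0$ we have $(\sqrt t-1)^2\le\eta(t)\le\sigma(t)$ and $t\log^2t\le\sigma(t)$. We also use

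$$(t-1)x\le\eta(t)+x^2\quad(x\le1), \tag{3}$$

$$|t-1|\,|a|\le C_{a_0}\{\psi(t)+a^2\}\quad(|a|\le a_0). \tag{4}$$

Inequality (3) follows from $tx\le t\log t-t+e^x$ and $e^x\le1+x+x^2$. For (4), use $(t-1)^2\le C\psi(t)$ when $t\le2$ and $t-1\le C\psi(t)$ when $t>2$.

For an integer $s>d/2+1$, the space $H^s$ is an algebra, and for $|\alpha|\le s$,

$$\|\partial^\alpha(hf)-h\,\partial^\alpha f\|_2\le C\|h\|_{H^s}\|f\|_{H^{s-1}}. \tag{5}$$

This is the periodic form of Majda and Bertozzi (2002, Lemma 3.4), combined with Sobolev embedding.

## C Proof of Proposition 2

Put $s=\beta-1>d/2+3$ and $L=(\mathrm{Id}-P_\tau)/\tau$. Define

$$\mathcal E(f)=\langle f,Lf\rangle,\qquad [f]_j^2=\sum_{|\alpha|\le j}\big\{\mathcal E(\partial^\alpha f)+\|\partial^\alpha f\|_2^2\big\}.$$

The symbol $L_k=(1-e^{-\tau|k|^2})/\tau$ satisfies $|k|^2e^{-2\tau|k|^2}\le L_k\le\min(|k|^2,1/\tau)$. Hence

$$\|Lf\|_{H^{s-1}}+\|P_\tau f\|_{H^{s+1}}\le C[f]_s\le C'\|f\|_{H^{s+1}},\qquad \tau\|Lf\|_{H^j}^2\le[f]_j^2. \tag{6}$$

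For each $\varepsilon>0$ and all $\tau\le\varepsilon^2/4$, we have

$$\|f\|_{H^s}\le\varepsilon[f]_s+C_\varepsilon\|KP_\tau f\|_2. \tag{7}$$

Indeed, $L_k\ge\varepsilon^{-2}$ for $|k|>2/\varepsilon$. For the finitely many other modes, $a_ke^{-\tau|k|^2}\ge a_k/e>0$.

Let $\Gamma(f)(x)$ be the mean of $(f(x+z)-f(x))^2/(2\tau)$ over $z\sim\mathcal N(0,2\tau\,\mathrm{Id})$. Then $fLf=\frac12L(f^2)+\Gamma(f)$ and $\mathcal E(f)=\int\Gamma(f)$. If $h\ge c$ and $\|h\|_{C^2}\le C$, then $\|Lh\|_\infty\le\|\Delta h\|_\infty$ is bounded, and these identities give

$$\langle hLf,f\rangle\ge c\,\mathcal E(f)-C\|f\|_2^2,\qquad \mathcal E(hf)\le C[f]_0^2. \tag{8}$$

Let $\mathcal B$ be a closed ball of $H^s$ centered at $p_\star$, of fixed radius so small that $\rho\ge\frac12\min p_\star$ for all $\rho\in\mathcal B$. We freeze the coefficients of the fixed point equation at $\rho\in\mathcal B$.

**Lemma 6.** *For small $\tau$, all $\rho\in\mathcal B$ and all $b\in H^{s+1}$, the linear system*
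$$Lq=\rho\,K^*\omega,\qquad \tau\,\omega\,K\rho=Kb-KP_\tau q \tag{9}$$
*has a unique solution $(q,\omega)$ with $q\in H^s$. It satisfies*
$$[q]_s+\tau^{1/2}\|\omega\|_{H^s}\le C\|b\|_{H^{s+1}},\qquad \|q-b\|_{H^s}\le o(1)\|b\|_{H^{s+1}}$$
*as $\tau\to0$, uniformly in $\rho$ and $b$.*

*Proof.* We first bound an arbitrary solution. Let $e=q-b$ and $W=K^*\omega$, and write $\|b\|=\|b\|_{H^{s+1}}$. Since $q-P_\tau q=\tau\rho W$, we have $Ke=-\tau\omega K\rho+\tau K(\rho W)$. Derivatives commute with $K$ and $K^*$, so for $|\alpha|\le s$,

$$\langle\partial^\alpha(\rho^{-1}Lq),\partial^\alpha e\rangle=\langle\partial^\alpha\omega,\partial^\alpha Ke\rangle=-\tau\langle\partial^\alpha\omega,\partial^\alpha(\omega K\rho)\rangle+\tau\langle\partial^\alpha W,\partial^\alpha(\rho W)\rangle. \tag{10}$$

Move $\rho^{-1}$, $K\rho$ and $\rho$ outside the derivatives. By (5) and (6), this changes the left side by at most $C([e]_s+\|b\|)\|e\|_{H^s}$. It changes the right side by at most $C\Xi_s$, where $\Xi_s=\tau\|\omega\|_{H^s}\|\omega\|_{H^{s-1}}$. Nothing changes when $\alpha=0$, and we put $\Xi_0=0$.

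For $j\in\{0,s\}$ and $|\alpha|\le j$, (8) and the Cauchy–Schwarz inequality for $\mathcal E$ give

$$\langle\rho^{-1}L\partial^\alpha q,\partial^\alpha e\rangle\ge c\,\mathcal E(\partial^\alpha e)-C\|e\|_{H^j}^2-C\|b\|\,[e]_j .$$

Summing (10) over $|\alpha|\le j$ and applying Young's inequality yields

$$c[e]_j^2+\tau\sum_{|\alpha|\le j}\Big\{\int(\partial^\alpha\omega)^2K\rho-\int(\partial^\alpha W)^2\rho\Big\}\le C\big(\|e\|_{H^j}^2+\|b\|^2+\Xi_j\big). \tag{11}$$

Each bracket is nonnegative, because $(K^*\partial^\alpha\omega)^2\le K^*((\partial^\alpha\omega)^2)$. Thus, up to a constant, the right side of (11) bounds $[e]_j^2$. It then bounds $\tau\|W\|_{H^j}^2\le C\tau\|Lq\|_{H^j}^2\le C[q]_j^2$. Returning to (11), it also bounds $\tau\|\omega\|_{H^j}^2$.

Now use $\|\omega\|_{H^{s-1}}\le\varepsilon\|\omega\|_{H^s}+C_\varepsilon\|\omega\|_2$ and the case $j=0$ to absorb $\Xi_s$. We obtain

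$$[e]_s^2+\tau\|\omega\|_{H^s}^2\le C\big(\|e\|_{H^s}^2+\|b\|^2\big). \tag{12}$$

Since $KP_\tau e=-\tau\omega K\rho+\tau KLb$, inequality (7) gives

$$\|e\|_{H^s}\le\varepsilon[e]_s+C_\varepsilon\tau(\|\omega\|_2+\|b\|). \tag{13}$$

Insert (13) into (12), choosing first $\varepsilon$ and then $\tau$ small. This proves the first bound. The second follows from (13), since $\varepsilon$ is arbitrary.

Finally, eliminating $\omega$ turns (9) into
$$q-P_\tau q+\rho K^*(KP_\tau q/K\rho)=\rho K^*(Kb/K\rho).$$
The operator on the left is the identity plus a compact operator on $H^s$. It is injective by the first bound with $b=0$, and hence invertible. ∎

*Proof of Proposition 2.* Take $b=p_\star$ and consider the map $\rho\mapsto P_\tau q$. It is continuous in $H^s$, since the invertible operator above and the right side of its equation depend continuously on $\rho$. Its image is bounded in $H^{s+1}$ by (6). It maps $\mathcal B$ into itself for small $\tau$, because
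$$\|P_\tau q-p_\star\|_{H^s}\le\|q-p_\star\|_{H^s}+C\tau^{1/2}.$$
Schauder's theorem provides $\bar p\in\mathcal B$ with $\bar p=P_\tau q$.

For $\rho=\bar p$, system (9) gives $q=\bar p(1+\tau K^*\omega)=\bar p\,K^*(g/K\bar p)$. This function has integral one. So $\bar p\in\mathcal P$, $F(\bar p)=\bar p$ and $w=K^*\omega=Lq/\bar p$. By (6), $w$ is bounded in $H^{s-1}\subset C^2$. Lastly, $\|K\bar p-g\|_2\le C\tau\|\omega\|_2\le C\tau^{1/2}$. ∎

## D Proof of Proposition 3

### D.1 The EM step

Let $\bar r=g/K\bar p$. The conditional expectations under $\mathbb E$ are

$$\mathbb E[f(X)\mid Y]=\frac{K(\bar pf)}{K\bar p},\qquad \mathbb E[h(Y)\mid X]=\frac{K^*(\bar rh)}{1+\tau w}.$$

Fix $p\in\mathcal P$ and let $q=\mathrm{EM}(p)$. Then $U=\mathbb E[u\mid Y]$, and

$$v:=q/\bar q=uZ\quad\text{with}\quad Z=\mathbb E[1/U\mid X].$$

Note that $\mathbb Ev=1$. We abbreviate $B=B(p)$, and similarly for $D$, $H$ and $S$. Set

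$$G=\mathbb E[\psi(u)-\psi(v)],\qquad M=\mathbb E[u\,\eta(Z)],\qquad \tilde U=Kq/K\bar q,\qquad \tilde B=\mathbb E\psi(\tilde U).$$

**Lemma 7.** *For small $\tau$:*

*(a) $G\ge B$.*

*(b) $\tilde B\le C(B+\tau^2S)$, and*
$$\tilde B+\tau\,\mathbb E[w\{\psi(v)-\psi(u)\}]\le B-M/2+C\tau G+C\tau^2S.$$

*(c) If $p\in\mathcal P_\tau$, then $\mathbb E\eta(v)\le H+M/(2\tau)+4\tau S$.*

*Proof.* (a) We have $\psi(u)-\psi(v)=u-v+\log Z$ and $\mathbb Eu=\mathbb EU$. So $G=\mathbb E\chi$, where $\chi=\mathbb E[U-1\mid X]+\log Z$. Jensen's inequality gives $\log Z\ge-\mathbb E[\log U\mid X]$. Therefore

$$\chi\ge\mathbb E[\psi(U)\mid X]\ge0, \tag{14}$$

and (a) follows.

(b) Let $\mu$ be the conditional law of $X$ given $Y$, and let $U^+=\mathbb E[v\mid Y]$. Define the random probability measures $\mu_u=u\mu/U$ and $\mu_v=v\mu/U^+$. For bounded $f$, we have $\mathbb E\int f\,d\mu_u=\mathbb E[fu/U]=\mathbb E[fv]$. Hence
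$$\mathbb E\,\mathrm{KL}(\mu_u|\mu_v)=\mathbb E\log(U^+/U)-\mathbb E[v\log Z].$$
Since $M=\mathbb E[v\log Z]-1+\mathbb EU$, this rearranges to

$$\mathbb E\psi(U^+)+M+\mathbb E\,\mathrm{KL}(\mu_u|\mu_v)=B. \tag{15}$$

Put $A_u=\int w\,d(\mu_u-\mu)$ and $A_v=\int w\,d(\mu_v-\mu)$. Both are bounded by $2\|w\|_\infty$. Pinsker's inequality and (15) give $\mathbb E(A_v-A_u)^2\le CB$.

With $h^2=\int(\sqrt u-1)^2d\mu$, we also have
$$\int|u/U-1|\,d\mu\le2\int|u-1|\,d\mu\le4h+2h^2.$$
As $A_u$ is bounded, this implies $A_u^2\le Ch^2$. Since $\mathbb Eh^2\le S$, we get

$$\mathbb EA_v^2\le C(B+S). \tag{16}$$

Next,
$$\tilde U=\frac{\mathbb E[(1+\tau w)v\mid Y]}{\mathbb E[1+\tau w\mid Y]}=U^+(1+\zeta),\qquad \zeta=\frac{\tau A_v}{1+\tau\int w\,d\mu}.$$
For small $\tau$ we have $|\zeta|\le1/2$, so $\psi(\tilde U)\le\psi(U^+)+(U^+-1)\zeta+\zeta^2$. Together with (4), (15) and (16), this proves $\tilde B\le C(B+\tau^2S)$. Since $|\zeta-\tau A_v|\le C\tau^2|A_v|$, the same inequalities give

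$$\tilde B\le B-M+\tau\,\mathbb E[(U^+-1)A_v]+C\tau^2(B+S). \tag{17}$$

We split
$$(U^+-1)A_v=(U-1)A_u+(U-1)(A_v-A_u)+(U^+-U)A_v.$$

For the first term, $\mathbb E[UA_u]=\mathbb E[wu]-\mathbb E[wU]$ and $\mathbb EA_u=\mathbb E[wv]-\mathbb Ew$. By (14),
$$\mathbb E[(U-1)A_u]+\mathbb E[w\{\psi(v)-\psi(u)\}]=-\mathbb E[w\chi]\le\|w\|_\infty G.$$
This cancellation is the purpose of the weight $w$ in $\Phi$.

The second term has expectation at most $CB$, by (4).

For the third, apply (3) with $t=Z$ and $x=2\tau A_v$, and then (4) and (16):
$$\tau\,\mathbb E[(U^+-U)A_v]=\tau\,\mathbb E[u(Z-1)A_v]\le M/2+2\tau^2\,\mathbb E[UA_v^2]\le M/2+C\tau^2(B+S).$$

Inserting these three bounds in (17) and using $B\le G$ proves (b).

(c) We have $\eta(v)-\eta(u)=u\eta(Z)+u(Z-1)\log u$. By (2), $4\tau\log u\le1$ for small $\tau$. So (3) gives
$$u(Z-1)\log u\le u\eta(Z)/(4\tau)+4\tau u\log^2u.$$
Take expectations and use $\tau\le1/4$. ∎

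### D.2 A functional inequality

For a positive function $u\in C^1(\mathbb T)$, define

$$\mathcal I(u)=\int(1+u)|\nabla\log u|^2,$$

$$\mathcal R(u)=\int\sigma(u)+\min\Big\{\int\psi(u),\ 1+\Big\|\log u-\int\log u\Big\|_1\Big\},$$

where all integrals are with respect to $dx$.

**Lemma 8.** *Let $\rho\in\mathcal P$ satisfy $\rho\ge c$ and $\|\rho\|_{C^1}\le C$, and suppose that $\int\rho u=1$. Then, for every $\varepsilon>0$,*
$$\mathcal R(u)\le\varepsilon\,\mathcal I(u)+C_\varepsilon\|K(\rho u-\rho)\|_1^2 .$$

*Proof.* We first bound $\Sigma=\int\sigma(u)$. Let $\varphi=\sqrt u-1$ and $f=\rho(u-1)$. Then
$$\|\varphi\|_2\le C,\qquad\|\nabla\varphi\|_2^2\le\mathcal I(u),\qquad\sigma(u)\le C(\varphi^2+|\varphi|^{2+2/d}).$$
The Gagliardo–Nirenberg inequality $\int|\varphi|^{2+2/d}\le C\|\varphi\|_{H^1}\|\varphi\|_2^{1+2/d}$ gives $\Sigma\le C\|\varphi\|_{H^1}\|\varphi\|_2$. By the interpolation inequality $\|\varphi\|_2\le\varepsilon\|\nabla\varphi\|_2+C_\varepsilon\|\varphi\|_1$ and the bound $|\varphi|\le C|f|$, it follows that

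$$\Sigma\le\varepsilon\,\mathcal I(u)+C_\varepsilon\|f\|_1^2 .$$

The embedding $W^{1,1}\subset L^1$ is compact, and $K$ is injective on $L^1$ by **A1**. Ehrling's lemma therefore gives $\|f\|_1\le\varepsilon'\|f\|_{W^{1,1}}+C_{\varepsilon'}\|Kf\|_1$ for every $\varepsilon'>0$. Moreover $\nabla u=2\sqrt u\,\nabla\varphi$, so $\|f\|_{W^{1,1}}\le C(\|f\|_1+\|\nabla\varphi\|_2)$. Choosing $\varepsilon'$ small in terms of $\varepsilon$, we conclude that for every $\varepsilon>0$,

$$\Sigma\le\varepsilon\,\mathcal I(u)+C_\varepsilon\|Kf\|_1^2. \tag{18}$$

It now suffices to bound the minimum in $\mathcal R(u)$ by $\varepsilon\mathcal I(u)+C_\varepsilon\Sigma$, and then to apply (18) with a smaller $\varepsilon$. The set $\Omega=\{u<1/2\}$ has measure $|\Omega|\le4\Sigma$.

If $|\Omega|>1/2$, then $\Sigma>1/8$. Poincaré's inequality bounds the second entry of the minimum by
$$1+C\,\mathcal I(u)^{1/2}\le\varepsilon\mathcal I(u)+C_\varepsilon\Sigma.$$

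If $|\Omega|\le1/2$, the function $j=(-\log(2u))_+$ vanishes on at least half of the torus. Poincaré's inequality gives $\|j\|_2\le C\,\mathcal I(u)^{1/2}$. Since $\psi(u)\le C\sigma(u)+j$,
$$\int\psi(u)\le C\Sigma+C|\Omega|^{1/2}\mathcal I(u)^{1/2}\le\varepsilon\mathcal I(u)+C_\varepsilon\Sigma .\qquad∎$$

### D.3 The smoothing step

We keep the notation of Section D.1 and put $p'=P_\tau q=F(p)$ and $u'=p'/\bar p$.

**Lemma 9.** *For small $\tau$:*

*(a) $B(p')\le(1+C\tau)\tilde B$.*

*(b) $D(p')\le\mathbb E\psi(v)+C\tau$.*

*(c) If $\Lambda\ge1+\|w\|_\infty$ and $\tau$ is small in terms of $\Lambda$, then*
$$\mathbb E[(\Lambda+w)\psi(u')]+H(p')+(\Lambda+1)\tau\{S(p')+\min(1,D(p'))\}\le\mathbb E[(\Lambda+w)\psi(v)]+\mathbb E\eta(v)+\tilde B .$$

*Proof.* (a) By commutation, $Kp'=P_\tau Kq$ and $K\bar p=P_\tau K\bar q$. Jensen's inequality gives
$$K\bar p\;\psi(Kp'/K\bar p)\le P_\tau\{K\bar q\,\psi(\tilde U)\}.$$
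Multiplying by $\bar r$ and integrating, we get $B(p')\le\int(P_\tau\bar r)\,K\bar q\,\psi(\tilde U)$. The function $\bar r$ is bounded below and bounded in $C^2$, uniformly in $\theta$. Thus $P_\tau\bar r\le(1+C\tau)\bar r$. Also $K\bar q\le(1+C\tau)K\bar p$ and $\bar rK\bar p=g$, so (a) holds.

For (b) and (c), let $\rho_t=P_t\bar q$ and $u_t=P_tq/\rho_t$ for $t\in[0,\tau]$. Then $u_0=v$ and $u_\tau=u'$. For $t>0$, the pair $(\rho_t,u_t)$ satisfies the hypotheses of Lemma 8 with uniform constants.

Given $h\in C^2$ with $h\ge1$, define
$$h_t=h\,(1+tw)/\nu_t,\qquad \nu_t=\int h\,(1+tw)\rho_t\Big/\int h\bar q .$$
We have $\nu_0=\nu_\tau=1$ and $|\nu_t'|\le C_h$, where $C_h$ depends on $h$ only through $\|h\|_{C^2}$. In particular $h_t\ge1/2$ for small $\tau$. The integral $\int h_t\rho_t$ is constant in $t$. Hence $b_t=(\partial_th_t+\Delta h_t)\rho_t$ satisfies $\int b_t=0$ and $|b_t|\le C_h$.

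For $f\in\{\psi,\eta\}$ we have $(\partial_t-\Delta)\{\rho_tf(u_t)\}=-\rho_tf''(u_t)|\nabla u_t|^2$. Integrating against $h_t$ gives

$$\mathbb E[hf(u')]-\mathbb E[hf(v)]\le\int_0^\tau\Big\{C_h\inf_{a\in\mathbb R}\|f(u_t)-a\|_1-c\int f''(u_t)|\nabla u_t|^2\Big\}dt. \tag{19}$$

(b) Take $h=1$ and $f=\psi$. Since $\|u_t-1\|_1\le C$, Poincaré's inequality bounds the integrand by
$$C(1+\|\nabla\log u_t\|_2)-c\|\nabla\log u_t\|_2^2\le C'.$$

(c) Add (19) for $(h,f)=(\Lambda+w,\psi)$ and for $(h,f)=(1,\eta)$. The sum of the integrands is at most $C_\Lambda\mathcal R(u_t)-c\,\mathcal I(u_t)$. By commutation and Pinsker's inequality,
$$\|K(\rho_tu_t-\rho_t)\|_1^2\le\|Kq-K\bar q\|_1^2\le2\int K\bar q\,\psi(\tilde U)\le C\tilde B .$$
For any $\Lambda'>0$, Lemma 8 therefore bounds this sum by $-\Lambda'\mathcal R(u_t)+C_{\Lambda,\Lambda'}\tilde B$.

For convex $f$, the integral $\int\rho_tf(u_t)$ is nonincreasing in $t$ by Jensen's inequality. Applying this to $\sigma$ and $\psi$ gives
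$$S(p')+\min(1,D(p'))\le C\,\mathcal R(u_t).$$
Take $\Lambda'=C(\Lambda+1)$, and then $\tau$ so small that $C_{\Lambda,\Lambda'}\tau\le1$. ∎

### D.4 Combining the two steps

Let $p\in\mathcal P_\tau$. Multiply Lemma 9(a) by $1+1/\tau$ and add Lemma 9(c):

$$\Phi(p')+B(p')+\tau S(p')+\tau\min(1,D(p'))\le(\tau^{-1}+C)\tilde B+\mathbb E[(\Lambda+w)\psi(v)]+\mathbb E\eta(v).$$

On the right, use $\mathbb E\psi(v)=D-G$ and Lemma 7. The terms $\pm M/(2\tau)$ cancel, and the right side is at most

$$\Phi(p)-(\Lambda-C_1)(G+\tau S),$$

where $C_1$ does not depend on $\Lambda$. Fix a constant $\Lambda\ge\max(C_1,1+\|w\|_\infty)$.

Since $H\le S$, we have $\Phi\le B/\tau+C(D+S)$. Consequently
$$\Phi(p')+c\tau\min\{1,\Phi(p')\}\le\Phi(p).$$
If $\Phi(p')\ge1$, then $\Phi(p')\le\Phi(p)-c\tau$. Otherwise $\Phi(p')\le\Phi(p)/(1+c\tau)$. In both cases the decay stated in Proposition 3 holds, with $c/2$ in place of $c$.

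Finally, $\psi(t)+\eta(t)=(t-1)\log t$ and $\bar p\le2\bar q$. Hence $\mathrm J(p,\bar p)\le2(D+H)\le2\Phi(p)$. ∎

## E Proof of Theorem 1

**Lemma 10.** *If $p,\tilde p\in\mathcal P_\tau$ and $\tilde p\ge(1-\delta)p$ with $\delta\le1/2$, then*
$$D(\tilde p)\le D(p)+C\delta,\qquad \Phi(\tilde p)\le\Phi(p)+C\delta/\tau .$$

*Proof.* We have $\|\tilde p-p\|_1\le2\delta$. Let $\tilde u=\tilde p/\bar p$. Each $f\in\{\psi,\eta,\sigma\}$ satisfies $-f'(t)\le1/t$. Where $\tilde u\le u$, it follows that $f(\tilde u)-f(u)\le\log(u/\tilde u)\le2\delta$.

Where $\tilde u>u$, the increase is at most $\tilde u-u$ for $\psi$. By (2), it is at most $C\log^2(1/\tau)(\tilde u-u)$ for $\eta$ and $\sigma$. The argument for $\psi$ also applies to $K\tilde p\ge(1-\delta)Kp$, and gives $B(\tilde p)\le B(p)+C\delta$. Summing the terms proves the lemma. ∎

*Proof of Theorem 1.* Let $(p_n)$ be a $\delta$-trajectory. By Lemmas 7(a), 9(b) and 10,

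$$D(p_{n+1})\le D(p_n)-B(p_n)+C\tau\qquad(n\ge0).$$

Also $D(p_0)\le C(1+D_0)$, because $\psi(t)\le t+(\log(1/t))_+$ and $\int(\log p_0)_+\le1$. Summing over $n$, we find an index $1\le j\le\lceil1/\tau\rceil$ with
$$B(p_j)\le C\tau(1+D_0),\qquad D(p_j)\le C(1+D_0).$$
By (2), $H(p_j)\le C\log(1/\tau)$ and $\tau S(p_j)\le C$. Thus $x_n=\Phi(p_n)$ satisfies $x_j\le C\{D_0+\log(1/\tau)\}$.

For $n\ge1$, Proposition 3 and Lemma 10 give

$$x_{n+1}\le x_n-c\tau\min(1,x_n)+C\delta/\tau .$$

Suppose that $\delta/\tau^2$ is small enough that $C\delta/\tau\le c\tau/2$. While $x_n>1$, the sequence decreases by at least $c\tau/2$ per step. Once $x_n\le1$, we have
$$x_{n+1}\le(1-c\tau)x_n+C\delta/\tau\le1.$$
So the sequence enters $[0,1]$ within $C\tau^{-1}\{D_0+\log(1/\tau)\}$ steps and stays there.

We may also start this argument from $p_1$, for which $\int\log(1/p_1)\le C/\tau$ by (2). This replaces $D_0$ by $\min(D_0,1/\tau)$. Iterating the last display and using $\mathrm J\le2\Phi$ proves (b).

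Any fixed point in $\mathcal P$ is a constant $0$-trajectory, so it equals $\bar p$ by (b). Together with Proposition 2, this proves (a). ∎

## F Proof of Theorem 5

Put $\delta=\tau^{d+8}$ and $r=\tau^{(d+5)/2}$, and let $g_N$ be the empirical law of the observations.

**Uniform sampling error.** Consider the functions $y\mapsto k(x,y)k(x',y)/Kp(y)^2$, indexed by $x,x'\in\mathbb T$ and by a probability measure $p$. By **A3**, they are uniformly bounded. They are also Lipschitz in $(x,x',p)$ for the supremum norm, when measures carry the $1$-Wasserstein distance.

Rounding locations and masses to grids gives a $c\delta$-net of the index set with at most $\exp(C\delta^{-d-1})$ points. By Hoeffding's inequality, the integrals of all these functions against $g_N-g$ are at most $\delta$ in absolute value, except with probability
$$2\exp(C\delta^{-d-1}-cN\delta^2).$$
Since $N\ge\delta^{-d-4}$, we have $N\delta^2\ge\max(\delta^{-d-2},N^{3/5})$. The exceptional probability is therefore at most $e^{-\sqrt N}$ for small $\tau$. We work outside this event.

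Let $V(p)=K^*(g/Kp)\ge A^{-2}$, and let $V_N(p)$ be its empirical version. Integrating in $x'$ against $p$ gives $\|V_N(p)-V(p)\|_\infty\le\delta$. Hence $F_N(p)\ge(1-A^2\delta)F(p)$, and every orbit of $F_N$ is an $A^2\delta$-trajectory.

We have $\delta/\tau^2=\tau r^2$. By Theorem 1 and Pinsker's inequality, after enlarging the constant in $n_0$, every orbit lies for all $n\ge n_0$ in the convex set
$$\mathcal U=\{p\text{ a probability density}:\|p-\bar p\|_1\le r\}.$$

**Linearization.** Under **A3**, the maps $F$ and $F_N$ are smooth on an $L^1$-neighborhood of the probability densities, and

$$F'(p)h=P_\tau\Big(hV(p)-p\int\frac{k(\cdot,y)\,Kh(y)}{Kp(y)^2}\,g(y)\,dy\Big).$$

The same formula holds for $F_N$, with $V_N$ and $g_N$. In the operator norm of $L^1$,

$$\|F_N'(p)-F'(p)\|\le2\delta,\qquad\|F'(p)-F'(\bar p)\|\le C\|p-\bar p\|_1. \tag{20}$$

Let $\mathsf T=F'(\bar p)$, acting on functions of integral zero. For such a continuous $h$ and small $\varepsilon$,
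$$\|F(\bar p+\varepsilon h)-\bar p\|_\infty\le C\tau^{-d/2}\varepsilon\|h\|_1,$$
and therefore $\Phi(F(\bar p+\varepsilon h))\le C\tau^{-d-1}\varepsilon^2\|h\|_1^2$. Iterate Proposition 3, apply Pinsker's inequality and let $\varepsilon\to0$. For a constant $\gamma>0$, we obtain

$$\|\mathsf T^nh\|_1\le\Upsilon(1-\gamma\tau)^n\|h\|_1,\qquad\Upsilon=C\tau^{-(d+1)/2}.$$

By density this holds for all $h\in L^1$ of integral zero. The norm $\|h\|_*=\sup_{n\ge0}(1-\gamma\tau)^{-n}\|\mathsf T^nh\|_1$ then satisfies
$$\|h\|_1\le\|h\|_*\le\Upsilon\|h\|_1,\qquad\|\mathsf Th\|_*\le(1-\gamma\tau)\|h\|_*.$$

**Contraction.** For $p,\tilde p\in\mathcal U$, integrate $F_N'$ along the segment joining them and use (20). Since $\Upsilon(r+\delta)\le C\tau^2$,

$$\|F_N(p)-F_N(\tilde p)\|_*\le(1-\gamma\tau+C\tau^2)\|p-\tilde p\|_*\le(1-\gamma\tau/2)\|p-\tilde p\|_* .$$

After time $n_0$, the increments of any orbit thus decay geometrically, and the orbit converges in $L^1$ to a fixed point $\hat p\in\mathcal U\cap\mathcal P_\tau$. Every fixed point is a constant orbit, so it lies in $\mathcal U$ and equals $\hat p$.

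For $n\ge n_0$,
$$\|F_N^n(p_0)-\hat p\|_1\le2\Upsilon r\,(1-\gamma\tau/2)^{n-n_0}\le e^{-\gamma\tau(n-n_0)/2}.$$
Finally, (2) gives $\|\hat p-\bar p\|_2^2\le C\tau^{-d/2}r\le\tau^2$ for small $\tau$. ∎
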